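\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf Anisotropic functional Laplace deconvolution\\ with an unknown delay map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function $f(t,x)$ of time and two spatial variables from its Laplace convolution with a kernel of order $r$, observed after an unknown delay $\delta(x)$ in white noise of level $\eps$. The question comes from Dynamic Contrast Enhanced imaging. The function $f$ lies in a Laguerre-Sobolev ball with spatial indices $s_1,s_2>1/2$ and temporal index $s_3$. In time it is nonincreasing, compactly supported and bounded away from zero at $t=0$. The delay map is bounded and has smoothness $\kappa\in(0,1]$ in $L^p$, $1\le p\le2$. For $s_3>3/2$ and a large enough ball, we prove that the minimax $L^2$-risk is at least of order $\eps^{2s_3/(s_3+r^*)}$, with an explicit $r^*\ge r$. If $\min(s_1,s_2)>s_3>p+5/2$, a nonadaptive estimator attains this order. In that range, the rate obtained by Benhaddou, Pensky and Rajapakshage for a known delay survives if and only if $\kappa\ge(s_3+p-1/2)/\{p(s_3+r-1)\}$. For instance, delay maps of bounded variation raise the degree of ill-posedness from $1$ to $5/4$, and do not change the rate when $r\ge2$. Under the same conditions we find the minimax rates for the maps of blood flow and mean transit time.

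\vspace{2mm}
{\bf Keywords and phrases}: functional Laplace deconvolution, unknown delay, minimax lower bound, perfusion imaging

\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62G05, Secondary: 62C20, 62P10
\end{abstract}

\section{Introduction}

Suppose that one observes
\begin{equation}\label{model}
Y(t,x)=q(t-\delta(x),x)+\eps\,\xi(t,x),\qquad q(t,x)=\int_0^t g(t-u)f(u,x)\,du,
\end{equation}
for $t\ge0$ and $x$ in the unit square with periodic boundary, denoted by $\TT^2$. Here $\xi$ is Gaussian white noise, $q(t,x)=0$ for $t<0$, and the kernel $g$ is known. Both $f$ and the delay map $\delta$ are unknown.

With $\delta=0$, this is the model of Benhaddou, Pensky and Rajapakshage (2017), cited below as BPR. It describes Dynamic Contrast Enhanced (DCE) imaging. In that application $g$ is the arterial input and $f(t,x)=\beta(x)(1-F(t,x))$, where $\beta(x)$ is the blood flow and $F(\cdot,x)$ is the distribution function of the time that the contrast agent spends in voxel $x$. BPR showed that pooling the voxels gives the rate
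\begin{equation}\label{bpr}
\eps^{2s_3/(s_3+r)},
\end{equation}
up to a logarithmic factor, over Laguerre-Sobolev balls with $s_3\le 2r\min(s_1,s_2)$. Here $r$ is the degree of ill-posedness of $g$. Their description of the experiment includes a delay, which they take to be a single number that is easy to estimate. In tissue, however, the arrival time changes from place to place, and this is a recognized source of bias in flow estimates (see Wu {\it et al.} (2003)). It is therefore natural to ask how far \eqref{bpr} extends to the model \eqref{model}.

Laplace deconvolution of a single curve was studied by Abramovich {\it et al.} (2013), Vareschi (2015) and Comte {\it et al.} (2017). Their risk bounds do not treat unknown delays. The closest work on unknown shifts concerns many copies of one curve, shifted independently. Bigot and Gadat (2010) found deconvolution rates for a known shift density. In multi-reference alignment, Abbe {\it et al.} (2019), Bandeira {\it et al.} (2019) and Dou {\it et al.} (2024) determined sample complexities and rates for finite-dimensional signals. Al-Ghattas {\it et al.} (2025) obtained upper bounds for functions by means of the identity of Kotlarski (1967). In \eqref{model} the shifts form a function of prescribed smoothness, and there is no preferred division into curves. We know of no published minimax rate for this situation.

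Our aim is to find that rate. The answer is \eqref{bpr} with $r$ replaced by
\begin{equation}\label{rstar}
r^*=\max\Big\{r,\ \frac{r+1+\alpha-s_3}{2}\Big\},\qquad \alpha=\frac{s_3+p-1/2}{\kappa p},
\end{equation}
where $\kappa\in(0,1]$ is the smoothness of $\delta$ in $L^p$, $1\le p\le2$. We work with the functions in the ball that have the shape required by the DCE model and vanish after a fixed time. The lower bound is proved for $s_3>3/2$ and a large enough ball. The matching upper bound is proved for $\min(s_1,s_2)>s_3>p+5/2$.

The loss comes from delays that are both short and rare. The function $f$ jumps from $0$ to $\beta$ at $t=0$. If a fraction $a$ of the image is late by about $1/m$, the spatial average looks as though $f$ had been lowered by about $a$ on $[0,1/m]$. For $a\asymp m^{1/2-s_3}$, this change is of the kind that is hardest to detect in a Laguerre-Sobolev ball. The smoothness of $\delta$ allows the late region to be split into patches of diameter $m^{-\alpha}$, and such patches can be hidden from linear statistics altogether.

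Several tools are borrowed. Comparing Gaussian mixtures through moments follows Lepski {\it et al.} (1999) and, for shifts, Abbe {\it et al.} (2019) and Bandeira {\it et al.} (2019). Wang {\it et al.} (2008) used moment matching to show how a rough nuisance function limits estimation. Our estimator combines a Kotlarski-type identity with a second-order correction, as in Bickel and Ritov (1988) and Robins {\it et al.} (2008), and with classical spectral factorization.

Section~2 gives the assumptions and the estimator. Sections~3 and~4 state the lower and the upper bounds, and Section~5 works out examples. The proofs are in Section~6. Section~7 collects the facts about Laguerre expansions that they use.

\section{Estimation Algorithm}

We write $\br u=1+|u|$, $s=s_3$, $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_p$ for the norm of $L^p(\TT^2)$, and $*$ for convolution in time. The positive constants $c,C$ may change from line to line. They depend on $g$ and on the parameters of the classes below, but not on $\eps$, $f$ or $\delta$.

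\medskip\noindent
{\bf Assumption A.} $g\in L^1(0,\infty)$, and for an integer $r\ge1$ its Fourier transform satisfies $c\br\om^{-r}\le|\hat g(\om)|\le C\br\om^{-r}$ for all real $\om$.

\medskip\noindent
The assumptions of BPR on the kernel imply Assumption A.

Let $\varphi_l(t)=e^{-t/2}L_l(t)$, $l\ge0$, be the Laguerre functions, and let $\psi_k(x)=e^{2\pi ik\cdot x}$, $k\in\mathbb Z^2$. For $f=\sum_l\theta_l(x)\varphi_l(t)=\sum_{l,k}\theta_{l,k}\varphi_l\psi_k$, put
\[
\|f\|_{\bf s}^2=\sum_{l,k}\br l^{2s}w_k^2|\theta_{l,k}|^2,\qquad w_k=\br{k_1}^{s_1}\br{k_2}^{s_2}.
\]
For sufficiently regular wavelets, this norm is equivalent to that of BPR with polynomial weights. Throughout, $s_1,s_2>1/2$ and $s>3/2$, so that a function of finite norm is bounded and continuous. Fix $A,\beta_0,T>0$, and let $\cF$ be the set of real functions such that $\|f\|_{\bf s}\le A$ and, for every $x$,
\[
f(\cdot,x)\text{ is nonincreasing},\qquad f(0,x)\ge\beta_0,\qquad f(t,x)=0\text{ for }t\ge T.
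\]
We extend $f$ by zero to $t<0$. The flow, the sojourn distribution and the mean transit time are
\[
\beta(x)=f(0,x),\qquad F(t,x)=1-\frac{f(t,x)}{\beta(x)}\quad(0\le t\le T),\qquad \tau(x)=\frac1{\beta(x)}\int_0^Tf(t,x)\,dt .
\]
For $B,D>0$, $0<\kappa\le1$ and $1\le p\le2$, the delay maps belong to the Nikolskii class
\[
\cD=\big\{\delta:\TT^2\to[0,D]\ :\ \|\delta(\cdot+v)-\delta\|_p\le B|v|^\kappa\ \text{ for all }v\big\}.
\]
The set $\cF$ is closed and convex in $L^2$, and $\cD$ is compact in $L^p$.

Define
\begin{equation}\label{Theta}
\Theta(\om,x)=(\tfrac12+i\om)\int_0^\infty e^{-i\om t}f(t,x)\,dt=\sum_{l\ge0}\theta_l(x)z^l,\qquad z=\frac{i\om-1/2}{i\om+1/2}.
\end{equation}
The powers $z^l$, $l\in\mathbb Z$, form an orthonormal basis of $L^2(\nu)$, where $d\nu=d\om/\{2\pi(\om^2+1/4)\}$. We denote the norm of this space by $\|\cdot\|_\nu$. A delay multiplies $\Theta$ by $e^{-i\om\delta(x)}$, so it does not affect
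\[
P=|\Theta|^2=\sum_kP_k(\om)\psi_k(x)=\sum_{l,k}P_{l,k}z^l\psi_k .
\]
Because $f$ is monotone in time, it is enough to estimate $P$.

\begin{lemma}\label{lem:fact}
For $f\in\cF$, one has $c\le|\Theta|\le C$ and $\sum_{l,k}\br l^{2s}w_k^2|P_{l,k}|^2\le C$. There is a map, depending only on $\cF$, that takes a real function $\widehat P$ to some $\widehat f\in\cF$ such that, for all $f\in\cF$,
\[
\|\widehat f-f\|^2\le C\iint\min\big(1,|\widehat P-P|^2\big)\,d\nu\,dx .
\]
\end{lemma}

We use auxiliary randomization in two ways. First, by appending pure noise, we regard \eqref{model} as observed for all $t\in\RR$. Second, by adding and subtracting independent noise, we split the data into a fixed number of independent copies with noise level $C\eps$.

Let $\tilde\delta\in\cD$ be given, and put $\Delta=\delta-\tilde\delta$. In a copy of the data, replace $t$ by $t+\tilde\delta(x)$, which leaves the noise white, and divide the Fourier transform in time by $\hat g$. The result is a generalized Gaussian process $X$ with mean $f(t-\Delta(x),x)$. By Assumption A, for any test function $\phi$,
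\begin{equation}\label{varX}
\Var\iint X\phi\,dt\,dx\le C\eps^2\int\|\phi(\cdot,x)\|_{H^r(\RR)}^2\,dx .
\end{equation}
Fix $\chi_0\in C_c^\infty(\RR)$ equal to one on $[-D,T+D]$, and write $M_j(x)=\int t^jf(t,x)\,dt$. Given a pilot $\tilde f\in\cF$, with corresponding $\tilde\Theta$ and $\tilde M_j$, define
\begin{gather*}
U(\om,x)=(\tfrac12+i\om)\int\chi_0(t)X(t,x)e^{-i\om t}dt,\qquad
V(\om,x)=\int_0^\om\frac{U(u,x)}{\tilde\Theta(u,x)}\,du,\\
W(x)=\frac1{\tilde M_0(x)}\Big\{\int t\chi_0(t)X(t,x)\,dt-\tilde M_1(x)\Big\}.
\end{gather*}
These are generalized functions of $x$. Note that $\tilde M_0=2\tilde\Theta(0,\cdot)\ge c$.

Let $\Pi_J$ denote averaging over the $J^2$ squares of side $1/J$. For $n\ge1$, let $S_nh$ be the least squares fit to $h$ in $L^2(\nu)$ on the interval $\Omega_n=[-2n,2n]$ by a linear combination of $z^l$, $|l|<n$. The fit is evaluated on the whole line. Put $S_0=0$. Given $\tilde f$ and a resolution $m\ge1$, we update the pilot in three steps.

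\medskip\noindent
{\bf Step 1.} Compute $W$ from a first copy, with zero shift. Let $\tilde\delta$ be a point of $\cD$ nearest in $L^p$ to $\Pi_{J_1}W$, where $J_1=\lceil\eps^{-1/(\kappa+1)}\rceil$.

\medskip\noindent
{\bf Step 2.} With the shift $\tilde\delta$, compute $U$ and $V$ from a second copy and $W$ from a third. Put $J=\lceil m^\alpha\rceil$ and
\begin{equation}\label{Phat}
\widehat P_k(\om)=\int\overline{\psi_k}\,|\tilde\Theta|^2\Big\{2\Re\frac{U}{\tilde\Theta}-1-2\,(\Pi_JW)\Im V\Big\}dx .
\end{equation}

\noindent
{\bf Step 3.} Put $m_k=\lfloor m\,w_k^{-1/s}\rfloor$, and apply Lemma~\ref{lem:fact} to $\widehat P=\Re\sum_k(S_{m_k}\widehat P_k)\psi_k$.

\medskip
The last term in \eqref{Phat} corrects for the residual delay through the identity
\[
1=\cos(\om\Delta)+\Delta\int_0^\om\sin(u\Delta)\,du .
\]
The right-hand side is bilinear in $\Delta$ and $e^{-iu\Delta}$, and both are observed linearly, up to the error of the pilot. The identity is exact, so $\om\Delta(x)$ need not be uniformly small. The final estimator applies the update a fixed number of times, as specified in Section~6.2.

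\section{Minimax lower bounds for the risk}

For $H\in\{f,\beta,F,\tau\}$, define the minimax risk
\[
R_\eps(H)=\inf_{\widehat H}\ \sup_{f\in\cF,\ \delta\in\cD}\EE\|\widehat H-H\|^2 .
\]
With $r^*$ as in \eqref{rstar}, put $m_\eps=\eps^{-1/(s+r^*)}$.

\begin{theorem}\label{th:lower}
Let Assumption A hold, and let $s_1,s_2>1/2$, $s_3>3/2$, $0<\kappa\le1$, $1\le p\le2$ and $B,D>0$. There is $A_0=A_0(\beta_0,T,s_3)$ such that, for $A\ge A_0$ and all small enough $\eps$,
\[
R_\eps(f)\ge c\,\eps^{\frac{2s_3}{s_3+r^*}},\qquad
R_\eps(H)\ge c\,\eps^{\frac{2s_3-1}{s_3+r^*}},\quad H\in\{\beta,F,\tau\}.
\]
\end{theorem}

The proof uses only functions $f$ that do not depend on $x$. Hence no amount of spatial smoothness of $f$ removes the loss. The bounds $B$ and $D$ on the delay map may be arbitrarily small, and $A_0$ does not depend on them.

\section{Upper bounds for the risk}

Two auxiliary statements are needed. The first shows that fitting on $\Omega_n$ alone is stable.

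\begin{lemma}\label{lem:S}
The operator $S_n$ reproduces $z^l$ for $|l|<n$, and
\[
\|S_nh\|_\nu^2\le2\int_{\Omega_n}|h|^2d\nu,\qquad
\|S_nh\|_\nu^2\le4\sum_{|l|<n}\Big|\int_{\Omega_n}h\,\bar z^l\,d\nu\Big|^2 .
\]
\end{lemma}

The second shows that an update improves the pilot by a power, until the resolution $m_\eps$ is reached.

\begin{lemma}\label{lem:step}
Let Assumption A hold and $\min(s_1,s_2)>s>p+5/2$. There is $\gamma\in(0,1/2]$ with the following property. If
\[
1\le m_0\le m\le\min\big(m_\eps,\ m_0^{1+\gamma/s}\big)
\]
and the nonrandom pilot $\tilde f\in\cF$ satisfies $\|\tilde f-f\|\le m_0^{-s}$, then the output of Steps 1--3 satisfies $\EE\|\widehat f-f\|^2\le Cm^{-2s}$ for all $\delta\in\cD$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let Assumption A hold, and let $0<\kappa\le1$, $1\le p\le2$ and $\min(s_1,s_2)>s_3>p+5/2$. There is an estimator $\widehat f\in\cF$, depending on $g$, $\eps$ and the parameters of the classes, such that uniformly over $\cF\times\cD$ and for all small enough $\eps$,
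\[
\EE\|\widehat f-f\|^2\le C\eps^{\frac{2s_3}{s_3+r^*}},\qquad
\EE\|\widehat H-H\|^2\le C\eps^{\frac{2s_3-1}{s_3+r^*}},\quad H\in\{\beta,F,\tau\},
\]
where $\widehat H$ is computed from $\widehat f$.
\end{theorem}

Since $r^*=r$ exactly when $\alpha\le s_3+r-1$, the two theorems give the critical smoothness.

\begin{corollary}
Under the conditions of Theorem~\ref{th:upper} and for $A\ge A_0$, one has $R_\eps(f)\asymp\eps^{2s_3/(s_3+r^*)}$. This is the rate \eqref{bpr} if and only if
\[
\kappa\ \ge\ \kappa^*=\frac{s_3+p-1/2}{p\,(s_3+r-1)} .
\]
\end{corollary}

We do not claim that Theorem~\ref{th:lower} is sharp outside the range of Theorem~\ref{th:upper}. Adaptation to unknown parameters and the cases $p>2$ and $\kappa>1$ are not treated.

\section{Examples}

In this section, lower bounds require the conditions of Theorem~\ref{th:lower}. Statements about sharpness also require those of Theorem~\ref{th:upper}.

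\medskip\noindent
{\bf Bounded variation.} For $p=\kappa=1$, the class $\cD$ consists of bounded maps of bounded variation. This is a natural model for an image divided into vascular territories. Here
\[
r^*=\max\{r,\ (2r+3)/4\}.
\]
Thus kernels with $r\ge2$ lose nothing. For $r=1$, as for the exponential kernel in the simulations of BPR, the degree of ill-posedness becomes $5/4$ whatever the value of $s_3$.

\medskip\noindent
{\bf Smoothness in $L^2$.} For $p=2$ and $r=1$, the threshold is $\kappa^*=1/2+3/(4s_3)$. For $p=2$ and $\kappa=1/2$, one has $r^*=\max\{r,(2r+5)/4\}$.

\medskip\noindent
{\bf Saturation.} If $\kappa p<1$, the exponent $2s_3/(s_3+r^*)$ tends to $4\kappa p/(1+\kappa p)<2$ as $s_3\to\infty$. With a known delay, the exponent in \eqref{bpr} tends to $2$. For $p=2$, the limit $8\kappa/(2\kappa+1)$ is the classical exponent for estimating the integrated square of a bivariate function of smoothness $\kappa<1/2$.

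\medskip
In the range of Theorem~\ref{th:upper}, the delay map can be estimated with an $L^p$ error much smaller than the time resolution $1/m_\eps$; see \eqref{gam} and \eqref{pilot}. The rate is nevertheless slower than \eqref{bpr} whenever $\kappa<\kappa^*$.

\section{Proofs}

\subsection{Proof of the lower bounds for the risk}

We use the following standard moment bound.

\begin{lemma}\label{lem:mix}
Let $Z_+,Z_-$ be random elements of a Hilbert space with $\|Z_\pm\|\le C_0$ and $\EE Z_-=0$. Let $\PP_\pm$ be the law of $Z_\pm$ plus independent standard white noise. Then
\[
\chi^2(\PP_+,\PP_-)\le e^{C_0^2/2}\sum_{n\ge1}\frac{\|\EE Z_+^{\otimes n}-\EE Z_-^{\otimes n}\|^2}{n!}.
\]
\end{lemma}

\noindent{\bf Proof.} With respect to white noise, $\PP_\pm$ has the density $L_\pm(y)=\EE\exp\{(Z_\pm,y)-\|Z_\pm\|^2/2\}$. By Jensen's inequality, $L_-\ge e^{-C_0^2/2}$. The integral of a product of two such densities is $\EE\exp(Z,Z')$, where $Z$ and $Z'$ are independent. Expanding the exponential shows that $\int(L_+-L_-)^2$ equals the series. \hfill$\Box$

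\medskip\noindent
{\bf Proof of Theorem~\ref{th:lower}.} Put
\[
m=m_\eps,\qquad a=c_0\,m^{1/2-s},
\]
where $c_0\in(0,1)$ will be small. Let $K\ge2$ be a large integer depending only on $s,r,\kappa,p$. Until $c_0$ is fixed, constants may depend on $K$ but not on $c_0$. Denote by $\iota$ the unit mass at zero.

\medskip\noindent
{\it 1. Two functions in $\cF$.} Choose $u_1\in C_c^\infty(1,2)$ with $\int u_1=1$ and $\int y^ju_1(y)dy=0$ for $1\le j\le rK$. Choose a probability density $u_0\in C_c^\infty(1,2)$ that is positive on the support of $u_1$. For a small $c_1>0$,
\[
\lambda_\pm=\tfrac12(\iota+u_0\,dy)\pm c_1(u_1\,dy-\iota)
\]
are probability measures. Their moments agree up to order $rK$, and their masses at zero differ.

Let $\mu_\pm$ be the law of $m^{-1}\sum_{i\le n}y_iv_i$. Here $n$ is Poisson with mean $\pi a$, conditioned on $n\le K$, the $y_i$ have law $\lambda_\pm$, the $v_i$ are uniform on $(0,1)$, and all are independent. Apart from its atom at zero, $y_iv_i$ has the density $t\mapsto\int_{y>t}y^{-1}\lambda_\pm(dy)$. This density and its convolution powers are smooth on $[0,\infty)$. Therefore
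\[
\mu_\pm=(1-a_\pm)\,\iota+a\,m\,\chi_\pm(mt)\,dt ,
\]
where $\chi_\pm\ge0$ is supported in $[0,2K]$ and each of its derivatives on $[0,\infty)$ is bounded uniformly in $\eps$. Moreover, $a_\pm=\pi a(1-\lambda_\pm\{0\})+O(a^2)$, so $|a_+-a_-|\ge ca$.

Fix a smooth nonincreasing function $f_0$ on $[0,\infty)$ with $f_0(0)=2\beta_0$, $f_0'(0)<0$ and $f_0=0$ on $[T/2,\infty)$. Put $A_0=\|f_0\|_{\bf s}+1$, and define the functions of $t$ alone
\[
f_+=f_0*\mu_-,\qquad f_-=f_0*\mu_+ .
\]
We check that they belong to $\cF$, dropping the signs in $\mu_\pm$ and $\chi_\pm$ and writing $a'$ for $a_\pm$. For $t>0$,
\[
(f_0*\mu)'(t)\le(1-a')f_0'(t)+2\beta_0\,a\,m\,\chi(mt).
\]
The last term is supported in $[0,2K/m]$, where $f_0'\le-c$, and $am\to0$ because $s>3/2$. Thus $f_0*\mu$ is nonincreasing for small $\eps$. It is at least $\beta_0$ at zero and vanishes on $[T,\infty)$. If $\bar f_0$ is a smooth extension of $f_0$ to $\RR$, then
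\[
f_0*\mu(t)=(1-a')f_0(t)+a\int_0^\infty\bar f_0(t-u/m)\chi(u)\,du-a\,\tilde\chi(mt),
\]
where $\tilde\chi(v)=\int_v^\infty\bar f_0((v-u)/m)\chi(u)\,du$. Lemma~\ref{lem:lag}(i) gives
\[
\|f_0*\mu\|_{\bf s}\le\|f_0\|_{\bf s}+Ca+Cam^{s-1/2}\le\|f_0\|_{\bf s}+Cc_0 .
\]
So $f_\pm\in\cF$ when $c_0$ is small.

The flows of $f_+$ and $f_-$ differ by at least $ca$, and $\int f_+=\int f_-$. Hence the mean transit times differ by at least $ca$. So do the functions $F$ in $L^2$, since $\tau=\int_0^T(1-F)\,dt$. By Lemma~\ref{lem:lag}(ii), $\|f_+-f_-\|\ge ca^{2s/(2s-1)}$. For fixed $c_0$, the squares of these distances have the orders claimed in the theorem. By Le Cam's two-point argument, it remains to find two priors on $\cD$ under which the laws of the data for $f_+$ and $f_-$ are within $1/2$ in total variation.

\medskip\noindent
{\it 2. A Taylor bound, and the case $r^*=r$.} Suppose that $|\hat Q(\om)|\le C\br\om^{-r-1}$. This holds for $g*f_0$ and for its convolution with any probability measure. The remainder of the Taylor polynomial of degree $r$ of $e^{-iv}$ is at most $C\min(|v|^{r},|v|^{r+1})$. By Plancherel's identity, for $|u|\le C/m$,
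\begin{equation}\label{taylor}
\|Q(\cdot-u)-Q\|\le\frac Cm,\qquad
\Big\|Q(\cdot-u)-\sum_{j\le r}\frac{(-u)^j}{j!}Q^{(j)}\Big\|\le Cm^{-r-1/2}.
\end{equation}
Consequently, if probability measures $\mu,\mu'$ on $[0,C/m]$ have the same first $r$ moments and are within $Ca$ in total variation, then
\begin{equation}\label{diff}
\|Q*\mu-Q*\mu'\|\le Ca\,m^{-r-1/2}.
\end{equation}
In particular, $\|g*(f_+-f_-)\|\le Cc_0m^{-s-r}$. If $r^*=r$, this is $Cc_0\eps$, and the choice $\delta=0$ completes the proof. From now on $r^*>r$, so that
\begin{equation}\label{expo}
\alpha+1=s+2r^*-r .
\end{equation}

\noindent
{\it 3. Random delay maps.} Let $J\asymp m^\alpha$ be a multiple of $3$, and divide $\TT^2$ into $J^2$ square cells. Independently in each cell, draw a number of points from the Poisson law with mean $a$, conditioned to be at most $K$. Give the points independent uniform positions $x_i$ in the cell and independent marks $y_i\sim\lambda_\pm$. Denote the law of the configuration in one cell by $\pi_\pm$, and put
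\[
\delta(x)=\frac1m\sum_iy_i\,b\big(J(x-x_i)\big),\qquad b(x)=(1-|x|^2)_+ .
\]
At most $9K$ terms are nonzero at any point, so $0\le\delta\le18K/m\le D$ for small $\eps$. By Markov's inequality, with probability at least $0.9$ there are at most $10aJ^2$ points. On that event,
\[
\|\delta(\cdot+v)-\delta\|_p^p\le Ca\,m^{-p}\min(1,J|v|)^p\le Ca\,m^{-p}J^{\kappa p}|v|^{\kappa p}\le Cc_0|v|^{\kappa p},
\]
and $\delta\in\cD$ if $c_0$ is small. Conditioning on this event changes each law of the data by at most $0.1$ in total variation. It therefore suffices to show that the unconditioned laws $\PP_\pm$, generated by $f_\pm$ and the marks $\lambda_\pm$, are within $Cc_0+o(1)$.

Let $\mu_{\pm,x}$ be the law of $\delta(x)$. Without the truncation at $K$, the points would form a homogeneous Poisson process. The number of points within distance $1/J$ of $x$ would then be Poisson with mean $\pi a$. Also, $b$ maps the uniform law on the unit disc to the uniform law on $(0,1)$. Hence $\mu_{\pm,x}$ is within $Ca^{K+1}$ of $\mu_\pm$ in total variation, uniformly in $x$. For large $K$ we have $a^{K+1}=o(\eps)$. Replacing $f_\pm$ by $f_0*\mu_{\mp,x}$ thus changes $\PP_\pm$ by $o(1)$ in total variation, and we make this replacement.

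\medskip\noindent
{\it 4. Reduction to independent blocks.} Color the cells with nine colors according to their coordinates modulo $3$. The $3\times3$ blocks centered at the cells of one color tile $\TT^2$. Each block supports the bumps that belong to its central cell. Let $\mu^{(j)}_{\pm,x}$ be the law of the contribution of color $j$ to $\delta(x)$.

For a vector of signs $(\sigma_1,\dots,\sigma_9)$, consider the experiment in which color $j$ has marks $\lambda_{\sigma_j}$ and the function being convolved with $g$ at $x$ is
\[
f_0*\mu^{(1)}_{-\sigma_1,x}*\dots*\mu^{(9)}_{-\sigma_9,x}.
\]
The two constant vectors give $\PP_+$ and $\PP_-$. The intermediate functions serve only for comparison and need not belong to $\cF$. By the triangle inequality, it is enough to compare two vectors that differ in a single sign $\sigma_j$.

The points of the other colors have the same law in these two experiments. Reveal them, which can only increase the distance, and undo the shifts that they cause. What remains is a product of $J^2/9$ independent experiments, one for each block of color $j$. On a block $\mathcal B$, the signal is $Q_\pm(t-\delta^{(j)}(x),x)$. Here $\delta^{(j)}$ is generated by $\pi_\pm$,
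\[
Q_\pm(\cdot,x)=Q(\cdot,x)*\mu^{(j)}_{\mp,x},
\]
and $Q(\cdot,x)$ is $g*f_0$ convolved with a probability measure. For both signs, the expected signal is the same function $\bar Q=Q*\mu^{(j)}_{+,x}*\mu^{(j)}_{-,x}$.

\medskip\noindent
{\it 5. Comparison on one block.} Consider the following functions of the configuration:
\[
Z_\pm=\eps^{-1}\big\{Q_\pm(t-\delta^{(j)}(x),x)-\bar Q(t,x)\big\}\in L^2(\RR\times\mathcal B).
\]
Put $\varsigma=(\eps Jm)^{-1}$. By \eqref{expo}, $\varsigma\asymp m^{-(r^*-r)}\to0$. The block has area $9/J^2$, so \eqref{taylor} and \eqref{diff} give, for every configuration,
\[
\|Z_\pm\|\le C\varsigma,\qquad\|Z_+-Z_-\|\le Ca\,\varsigma\,m^{1/2-r}.
\]
Also, given the number and the positions of the points, $Z_-$ is within $C\varsigma m^{1/2-r}$ of a polynomial of degree $r$ in the marks. Write
\[
T_n=\int Z_+^{\otimes n}d\pi_+-\int Z_-^{\otimes n}d\pi_-
=\int\big(Z_+^{\otimes n}-Z_-^{\otimes n}\big)d\pi_++\int Z_-^{\otimes n}\,d(\pi_+-\pi_-).
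\]
By telescoping, the first integral on the right has norm at most $a(C\varsigma)^nm^{1/2-r}$. The measure $\pi_+-\pi_-$ has total variation at most $Ca$, since the empty configuration has the same probability $1-O(a)$ under both laws. Hence the second integral has norm at most $a(C\varsigma)^n$. This measure also annihilates polynomials of degree at most $rK$ in the marks. For $n\le K$ we may therefore subtract the $n$th tensor power of the approximating polynomial, which improves the bound to $a(C\varsigma)^nm^{1/2-r}$.

Each $Z_\pm$ has mean zero under $\pi_\pm$, so $T_1=0$. By Lemma~\ref{lem:mix}, the $\chi^2$-divergence on a block is at most
\[
Ca^2\big(\varsigma^4m^{1-2r}+\varsigma^{2K}\big)\le Ca^2\varsigma^4m^{1-2r},
\]
provided that $K$ is large enough. Summing over the blocks bounds the Kullback divergence by
\[
CJ^2a^2\varsigma^4m^{1-2r}\le Cc_0^2\,m^{2\alpha+2-2s+2r-4r^*}=Cc_0^2,
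\]
where we used \eqref{expo}. Pinsker's inequality and a small choice of $c_0$ complete the proof. \hfill$\Box$

\subsection{Proof of the upper bounds for the risk}

{\bf Proof of Lemma~\ref{lem:S}.} A combination $v$ of $z^l$, $|l|<n$, satisfies $\sup|v|^2\le2n\|v\|_\nu^2$. Since $\nu(\RR\setminus\Omega_n)\le1/(2\pi n)$, it follows that $\|v\|_\nu^2\le2\int_{\Omega_n}|v|^2d\nu$. In particular, the fit is unique and reproduces such combinations. For $v=S_nh$, the normal equations give $\int_{\Omega_n}|v|^2d\nu=\int_{\Omega_n}h\bar v\,d\nu$. Apply the Cauchy-Schwarz inequality to this integral, or to its expansion in the coefficients of $v$. \hfill$\Box$

\medskip
We record two facts for later use. First, summing over the cells $I$ of side $1/J$, for $\delta\in\cD$ we have
\begin{equation}\label{osc}
\sum_I\frac1{|I|}\int_I\!\int_I|\delta(x)-\delta(x')|^p\,dx\,dx'\le J^2\!\int_{[-1/J,1/J]^2}\!\|\delta(\cdot+v)-\delta\|_p^p\,dv\le CJ^{-\kappa p}.
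\end{equation}
The same bound holds for $\Delta$. By Jensen's inequality, it also holds for $\|\delta-\Pi_J\delta\|_p^p$. Second, multiplication by $\chi_0$ is bounded on $H^r(\RR)$, so \eqref{varX} gives
\begin{equation}\label{varU}
\Var\iint\phi(\om,x)U(\om,x)\,d\om\,dx\le C\eps^2\iint|\phi|^2\br\om^{2r+2}d\om\,dx .
\end{equation}
Likewise, $\Var\int\phi W\,dx\le C\eps^2\|\phi\|^2$ and $\Var\int\phi\,U(\om,\cdot)\,dx\le C\eps^2\br\om^{2r+2}\|\phi\|^2$ for $\phi\in L^2(\TT^2)$.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:step}.}

\medskip\noindent
{\it 1. Consequences of the assumptions.} Since $s>p+5/2$, we have $\alpha>2(1+1/p)/\kappa$ and $s+r+1>2(1+1/p)$. Together with $2(s+r^*)\ge s+r+1+\alpha$, this shows that $s+r^*>(1+1/p)(1+1/\kappa)$. Hence there is $\gamma\in(0,1/2]$ such that
\begin{equation}\label{gam}
\rho_\eps:=\eps^{\kappa/(\kappa+1)}\le m_\eps^{-1-1/p-\gamma}.
\end{equation}
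With this $\gamma$, the restriction on $m$ gives $m_0^{-s}\le m^{\gamma-s}$.

Since $\min(s_1,s_2)>s$, the series $\sum_kw_k^{-1/s}$ converges. Therefore
\begin{equation}\label{sumk}
\sum_km_k^j\le Cm^j\quad\text{for }j\ge1,
\end{equation}
and at most $Cm$ indices have $m_k\ge1$. These indices satisfy $|k|\le Cm$. The functions $\Theta,\tilde\Theta,M_j,\tilde M_j$ are Lipschitz in $x$, with uniformly bounded constants, because $\min(s_1,s_2)>3/2$.

Put $e(x)=\|\tilde f(\cdot,x)-f(\cdot,x)\|$ and $\eta=\Theta/\tilde\Theta-1$, so that $\|\eta(\cdot,x)\|_\nu\le Ce(x)$. Let $h_{l,k}$ be the coefficients of $\tilde f-f$. By H\"older's inequality, for $0\le\vartheta\le1$,
\[
\sum_{l,k}(\br l^sw_k)^{2\vartheta}|h_{l,k}|^2\le Cm_0^{-2s(1-\vartheta)}.
\]
Combining this with the Cauchy-Schwarz inequality, for $\vartheta=1/(2s)$ and $\vartheta=1/s$ respectively, gives $\sup e\le Cm_0^{1/2-s}$ and $\sup|\eta|\le Cm_0^{1-s}$. If $p'$ is the exponent conjugate to $p$, interpolation yields
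\begin{equation}\label{enorms}
\|e\|_2\le m_0^{-s},\qquad\|e\|_{p'}\le Cm_0^{1/p-1/2-s},\qquad\sup|\eta|\le Cm_0^{1-s}.
\end{equation}

\noindent
{\it 2. Alignment.} For a given shift, denote the means of $U,V,W$ by $U_*,V_*,W_*$. Then $U_*=\Theta e^{-i\om\Delta}$ and
\[
W_*=\frac{M_1-\tilde M_1+\Delta M_0}{\tilde M_0}=\Delta+d,\qquad|d(x)|\le Ce(x).
\]
In Step 1, the estimator $\Pi_{J_1}W$ of $\delta$ has mean squared $L^p$ error at most $C(J_1^{-2\kappa}+m_0^{-2s}+\eps^2J_1^2)$, by \eqref{osc}. Passing to a nearest point of $\cD$ at most doubles the error. Thus the residual delay in Step 2 satisfies
\begin{equation}\label{pilot}
\EE\|\Delta\|_p^2\le C(\rho_\eps^2+m_0^{-2s}).
\end{equation}
Since $|\Delta|\le D$, it follows from \eqref{gam} that
\begin{equation}\label{pilot2}
\EE\|\Delta\|_2^2\le C\,\EE\|\Delta\|_p^p\le C\big(m^{-p-1}+m^{-p(s-\gamma)}\big)\le Cm^{-2}.
\end{equation}
Below we condition on $\tilde\delta$ and then average over it.

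We have $\|\widehat P-P\|^2\le\sum_k\|S_{m_k}\widehat P_k-P_k\|_\nu^2$. By Lemmas~\ref{lem:fact} and~\ref{lem:S},
\[
\sum_k\|S_{m_k}P_k-P_k\|_\nu^2\le C\sum_k\sum_{|l|\ge m_k}|P_{l,k}|^2\le Cm^{-2s}.
\]
It remains to bound $S_n(\widehat P_k-P_k)$ for $n=m_k\ge1$. We split it into a stochastic error and two biases. Write $\phi_k=\overline{\psi_k}|\tilde\Theta|^2$.

\medskip\noindent
{\it 3. The stochastic error.} The centered statistic \eqref{Phat} is a sum of three terms.

The first comes from $U-U_*$. Since $d\nu/d\om\le C\br\om^{-2}$, the bound \eqref{varU} shows that its integral against $\bar z^l\,d\nu$ over $\Omega_n$ has variance at most $C\eps^2n^{2r-1}$. By the second inequality of Lemma~\ref{lem:S}, this term contributes at most $C\eps^2n^{2r}$.

The second is $-2\int\phi_k(\Pi_JW)\Im(V-V_*)\,dx$. Given $W$, its variance at frequency $\om$ is at most $C\eps^2\br\om^{2r+3}\|\Pi_JW\|^2$, again by \eqref{varU}. By \eqref{pilot2}, $\EE\|\Pi_JW\|^2\le C(m^{-2}+\eps^2J^2)$. The first inequality of Lemma~\ref{lem:S} bounds its contribution by $C\eps^2n^{2r+2}(m^{-2}+\eps^2J^2)$.

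The third is $-2\int\Pi_J(\phi_k\Im V_*)(W-W_*)\,dx$. As $|V_*|\le C|\om|$, it has variance at most $C\eps^2\om^2$ and contributes at most $C\eps^2n$.

By \eqref{sumk}, the total over $k$ is at most
\[
C\big(\eps^2m^{2r}+\eps^4J^2m^{2r+2}\big)\le Cm^{-2s}.
\]
The last inequality holds because $m\le m_\eps$ implies $\eps^{-2}\ge\max(m^{2s+2r},\,m^{s+r+1+\alpha})$.

\medskip\noindent
{\it 4. The bias due to $\Pi_J$.} Put $G=\phi_k\Im V_*$. Replacing $\Pi_JW_*$ by $W_*$ in the mean of \eqref{Phat} changes it, up to sign, by
\[
2\int(W_*-\Pi_JW_*)\,G\,dx=\sum_I\frac1{|I|}\int_I\!\int_I\{W_*(x)-W_*(x')\}\{G(x)-G(x')\}\,dx\,dx' .
\]
For $x,x'$ in one cell, let $u=|\Delta(x)-\Delta(x')|+1/J$. The Lipschitz bounds give $|W_*(x)-W_*(x')|\le Cu$. Recall that
\[
V_*=\int_0^\om(1+\eta(v,x))\,e^{-iv\Delta(x)}dv,\qquad|\om|\le2m,\qquad|k|\le Cm .
\]
Hence $|G(x)-G(x')|\le C|\om|\min(1,mu)$. Since $1\le p\le2$, the product of the two increments is at most $C|\om|m^{p-1}u^p$. By \eqref{osc} and $\kappa\le1$, this bias is at most $C|\om|m^{p-1}J^{-\kappa p}$. Squaring, integrating over $\Omega_n$ and summing over $k$ gives at most
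\[
Cm^{2p-1}J^{-2\kappa p}\le Cm^{-2s}.
\]

\noindent
{\it 5. The bias due to the pilot.} Write $V_*=V_0+V_1$, where
\[
V_0=\int_0^\om e^{-iv\Delta}dv,\qquad V_1=\int_0^\om\eta(v,x)e^{-iv\Delta}dv .
\]
Using $\Delta\Im V_0=\cos(\om\Delta)-1$, we obtain
\[
2\Re\frac{U_*}{\tilde\Theta}-1-2W_*\Im V_*=|1+\eta|^2+R,
\]
where
\[
R=2\Re\{\eta(e^{-i\om\Delta}-1)\}-|\eta|^2-2d\Im V_0-2(\Delta+d)\Im V_1 .
\]
Since $|\tilde\Theta|^2|1+\eta|^2=P$, the remaining bias is $\int\phi_kR\,dx$. We have $|\Im V_0|\le\om^2|\Delta|$. The Cauchy-Schwarz inequality gives $|V_1|\le Ce(x)\br\om^{3/2}$. Consequently, for each $x$,
\[
\Big(\int_{\Omega_n}|R|^2d\nu\Big)^{1/2}\le C\big\{n^{3/2}|\Delta(x)|\,e(x)+e(x)\sup|\eta|+n\,e(x)^2\big\}.
\]
Integrate over $x$ with Minkowski's and H\"older's inequalities, and use \eqref{enorms}. Then square and sum over $k$ with \eqref{sumk}. Since $m_0\le m$, the result is at most
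\[
Cm_0^{-2s}\big(m^{2+2/p}\|\Delta\|_p^2+m^3m_0^{-2s}\big).
\]
By \eqref{pilot} and \eqref{gam}, its expectation is at most
\[
Cm^{2\gamma-2s}\big(m^{-2\gamma}+m^{4+2\gamma-2s}\big)\le Cm^{-2s},
\]
because $s>3$ and $\gamma\le1/2$.

We have shown that $\EE\|\widehat P-P\|^2\le Cm^{-2s}$. Lemma~\ref{lem:fact} completes the proof. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:upper}.} Let $\lambda^*=1/(s+r^*)$. Call $\lambda\in(0,\lambda^*]$ attainable if some estimator with values in $\cF$ has maximal risk $O(\eps^{2s\lambda})$. Multiplying the noise level by a constant does not affect this property.

We first show that some $\lambda>0$ is attainable. Compute $U$ with zero shift, which requires no pilot, and take $J=\lceil\eps^{-1/2}\rceil$. In a cell of side $1/J$, the increment of $U_*$ is at most $C\min(1,\br\om u)$, with $u$ as above. By \eqref{osc},
\[
\EE\|\Pi_JU(\om,\cdot)-U_*(\om,\cdot)\|^2\le C\big(\br\om^pJ^{-\kappa p}+\eps^2J^2\br\om^{2r+2}\big).
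\]
Put $\gamma_0=\kappa/(8r+8)$. Let $\widehat P=|\Pi_JU|^2$ for $|\om|\le\eps^{-\gamma_0}$, and $\widehat P=0$ otherwise. Since $|U_*|^2=P\le C$, we have $\min(1,|\widehat P-P|)\le C|\Pi_JU-U_*|$ for $|\om|\le\eps^{-\gamma_0}$. The remaining frequencies have $\nu$-measure at most $\eps^{\gamma_0}$. Lemma~\ref{lem:fact} now gives an estimator with risk $O(\eps^{\gamma_0})$.

Next, suppose that $\lambda$ is attainable. Let $0<\lambda'<\lambda$ and $m_0=\eps^{-\lambda'}$. We amplify the success probability by the median device of Nemirovski and Yudin (1983). Compute the estimator on $2N+1$ independent copies. By Markov's inequality, each result is farther than $m_0^{-s}/3$ from $f$ with probability $O(\eps^{2s(\lambda-\lambda')})$. For a large fixed $N$, at least $N+1$ results are within $m_0^{-s}/3$ of $f$, except on an event of probability $O(\eps^2)$. Let $\tilde f$ be the result at the center of the smallest ball that contains $N+1$ of the results. Outside the exceptional event, $\|\tilde f-f\|\le m_0^{-s}$.

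Apply Lemma~\ref{lem:step} to fresh copies, conditionally on $\tilde f$. The loss is always at most $4A^2$, so the exceptional event contributes $O(\eps^2)$. Hence $\min\{\lambda^*,(1+\gamma/s)\lambda'\}$ is attainable. Taking $\lambda'$ close to $\lambda$, we can pass from $\lambda$ to $\min\{\lambda^*,(1+\gamma/(2s))\lambda\}$. A fixed number of repetitions reaches $\lambda^*$, which proves the bound for $f$.

The bound for $\beta$ follows from Lemma~\ref{lem:lag}(ii) and Jensen's inequality. Both $f$ and $\widehat f$ are bounded, are supported in $[0,T]$, and have flows at least $\beta_0$. Therefore
\[
\|\widehat F-F\|+\|\widehat\tau-\tau\|\le C\big(\|\widehat f-f\|+\|\widehat\beta-\beta\|\big),
\]
which gives the remaining bounds. \hfill$\Box$

\section{Laguerre expansions and spectral factorization}

We use the following classical facts (see Szeg\H o (1975)). The Laguerre functions satisfy $|\varphi_l|\le1$ and $\varphi_l(0)=1$. The Laplace transform of $\varphi_l$ is $(\zeta-1/2)^l/(\zeta+1/2)^{l+1}$, which gives \eqref{Theta}. Finally, $\mathcal L\varphi_l=(l+1/2)\varphi_l$, where $\mathcal Lh=-(th')'+th/4$.

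\begin{lemma}\label{lem:lag}
(i) Let $\chi$ be smooth on $[0,\infty)$ and supported in $[0,R]$. Then $\|\chi(m\,\cdot)\|_{\bf s}\le Cm^{s-1/2}$ for $m\ge1$. Here $C$ depends only on $s$, $R$ and bounds on finitely many derivatives of $\chi$.

(ii) If $f,\tilde f\in\cF$ have flows $\beta,\tilde\beta$, then $\|\beta-\tilde\beta\|\le C\|f-\tilde f\|^{1-1/(2s)}$.
\end{lemma}

\noindent{\bf Proof.} (i) The boundary terms vanish when $\mathcal L$ is integrated by parts. Hence, for an integer $j$, the norm with $s=j$ is equivalent to the $L^2$ norm of $\mathcal L^j\{\chi(m\,\cdot)\}$. This function equals $m^j\chi_{j,m}(m\,\cdot)$, where $\chi_{j,m}$ is uniformly bounded and supported in $[0,R]$. This proves the claim for integer $s$, and H\"older's inequality gives the general case.

(ii) Split $\beta-\tilde\beta=\sum_l(\theta_l-\tilde\theta_l)$ at $l=n$. The Cauchy-Schwarz inequality gives
\[
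\|\beta-\tilde\beta\|\le n^{1/2}\|f-\tilde f\|+Cn^{1/2-s}.
\]
Take $n=\lceil\|f-\tilde f\|^{-1/s}\rceil$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:fact}.} Since $s_1,s_2>1/2$, there is a constant $C$ such that all sections $f(\cdot,x)$ belong to the following set $\mathcal K$. It consists of the nonincreasing functions $h=\sum\theta_l\varphi_l$ with $\sum\br l^{2s}\theta_l^2\le C$, $h(0)\ge\beta_0$ and $h=0$ on $[T,\infty)$. This set is compact for the $\ell^1$ norm of the coefficients.

For $h\in\mathcal K$, the series $\sum\theta_lz^l$ is continuous on the closed unit disc. It equals $h(0)>0$ at $z=1$. Elsewhere it equals $(\zeta+1/2)\int e^{-\zeta t}h(t)\,dt$, where $z=(\zeta-1/2)/(\zeta+1/2)$ and $\Re\zeta\ge0$. This is positive at $\zeta=0$. For $\zeta\ne0$, the Enestr\"om-Kakeya argument gives
\[
\Re\Big\{\zeta\int_0^\infty e^{-\zeta t}h(t)\,dt\Big\}=\int_0^T\Re(1-e^{-\zeta t})\,(-dh(t))>0,
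\]
because $-dh$ is a nonzero positive measure without atoms. Thus the series has no zeros in the closed disc. By compactness, its modulus lies between two positive constants $c_2$ and $C_2$ that do not depend on $h$.

The weight $v_{l,k}=\br l^sw_k$ on $\mathbb Z^3$ satisfies $v^{-2}\star v^{-2}\le Cv^{-2}$, where $\star$ is discrete convolution, because each of the three indices exceeds $1/2$. By the Cauchy-Schwarz inequality, the corresponding weighted space is an algebra. This gives the bound on the coefficients of $P=\Theta\overline\Theta$.

For each $x$, the logarithm of the series is analytic in the disc, continuous on its closure and real at $z=0$. Therefore $\Theta=\exp(u+i\mathcal Hu)$, where $u=\frac12\log P$ and $\mathcal H$ is harmonic conjugation on the circle. Truncate $\widehat P$ to the interval $[c_2^2,C_2^2]$, let $\widehat u$ be half of its logarithm, and put $\widehat\Theta=\exp(\widehat u+i\mathcal H\widehat u)$. Then $|\widehat u-u|\le C\min(1,|\widehat P-P|)$. The exponential is Lipschitz on $\{\Re\zeta\le\log C_2\}$, and $\mathcal H$ is a contraction in $L^2(\nu)$. Hence
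\[
\|\widehat\Theta-\Theta\|_\nu\le C\|\widehat u-u\|_\nu .
\]
Take the real parts of the Taylor coefficients of $\widehat\Theta$ as Laguerre coefficients, and project the resulting function onto $\cF$ in $L^2$. Neither operation increases the distance to $f$. Integration over $x$ finishes the proof. \hfill$\Box$

\end{document}
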